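# Worst-case convergence time of higher-order two-state neural networks under modified updating

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vidyasagar's modified updating rule, applied to a multilinear objective function of degree $m$ on $\{-1,1\}^n$, computes each state from the preceding $m-1$ states. In the absence of ties, the network eventually enters a limit cycle whose length divides $m$. Counting the possible histories shows that this takes fewer than $2^{(m-1)n}$ steps. In this paper, it is shown that for every fixed $m\ge2$, with no restriction on the size of the coefficients, this bound is sharp up to a factor polynomial in $n$. The networks constructed are this slow from all but a fraction $1/n$ of their initial conditions. Thus, for $m\ge3$, the modified rule can take exponentially longer than an exhaustive search of the hypercube. The case $m=2$ raises the lower bound $2^{n/3}$ of Goles and Martínez for synchronous Hopfield networks to $2^n/n^{O(1)}$. It is also shown that the largest possible number of limit cycles of length exactly $m$ is $2^{(m-1)n}$, up to a polynomial factor.

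**Keywords.** Neural dynamics; higher-order networks; modified updating; transient length; lower bounds.

## 1. Introduction

A Hopfield network operated in the synchronous mode obeys the equation

$$\mathbf x(t)=\operatorname{sign}[W\mathbf x(t-1)+\theta],\qquad \mathbf x(t)\in\{-1,1\}^n, \tag{1}$$

where $W$ is symmetric with zero diagonal. The expression in brackets is the gradient of a quadratic objective function (Hopfield 1982), and every trajectory ends in a cycle of length one or two (Goles *et al* 1985). Vidyasagar (1994) extends this result to multilinear objective functions of any degree $m$. His *modified updating rule* uses the last $m-1$ states and reduces to (1) when $m=2$. He proves that after finitely many steps the trajectory has a period dividing $m$.

How large can this finite number be? For (1), Goles & Martínez (1989) construct transients of length $2^{n/3}$; this is the best published lower bound known to us. Haken & Luby (1988) give an exponential lower bound for steepest descent. Orponen (1996) and Šíma *et al* (2000) use symmetric binary counters to drive general computations; see Šíma & Orponen (2003) for a survey. These counters spend several neurons on each bit, and so lose a constant factor in the exponent. If $W$ need not be symmetric, an orbit can visit all $2^n$ states (Muscinelli *et al* 2017), but then no objective function constrains the motion. We know of no earlier study of the transients of the modified rule for $m\ge3$.

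For the other three rules studied by Vidyasagar, $2^n$ is a ceiling. The asynchronous and best neighbour rules increase the objective function whenever they change the state, and the plain gradient rule is a map of a set of $2^n$ points into itself. For the modified rule, the corresponding count gives only $2^{(m-1)n}$. One might expect this to be far too large. To approach it, almost every neuron would have to carry $m-1$ bits in its recent history, although no neuron can see its own past.

In this paper, it is shown that the count is nevertheless correct up to a polynomial factor. For each fixed $m\ge2$ and all large $n$, we construct a multilinear objective function of degree $m$, free of ties, with transients of length at least $2^{(m-1)n}/n^{O(1)}$ (theorem 2). For a cubic objective function, this is $4^n/n^{O(1)}$ steps on a search space of $2^n$ points. The coefficients span an exponential range, as they must. Along the way, the largest number of limit cycles is determined to the same accuracy (theorem 1).

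The network is a counter in base $2^{m-1}$, with one neuron per digit and only $O(\log n)$ further neurons. Three older ideas enter its design. The first is that a computation can be driven by an arbitrarily small energy difference per step (Bennett 1982). The second is the selection of one memory cell by the coincidence of several weak fields, as in magnetic core memories (Forrester 1951). The third is that the negative square of a sum has very many local maxima (see e.g. Hastings 2016); section 4 develops a higher-order counterpart of this fact.

Throughout, $m\ge2$ is fixed, and implied constants may depend on $m$.

## 2. Modified updating and layered networks

In this section, we restate the modified rule, record the upper bound, and pass to a model that is more convenient for constructions.

Let $E$ be a multilinear polynomial of degree $m$. Its *polar form* $\hat E(\mathbf x^0,\dots,\mathbf x^{m-1})$ is the unique function that is symmetric in its $m$ vector arguments, is affine in each, and satisfies $\hat E(\mathbf x,\dots,\mathbf x)=E(\mathbf x)$. For a monomial of degree $k$, it is the average over all ways of taking the $k$ factors from $k$ different arguments. The modified rule is

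$$\mathbf x(t)=\operatorname{sign}\big[\nabla_{\mathbf z}\hat E(\mathbf z,\mathbf x(t-1),\dots,\mathbf x(t-m+1))\big],\qquad t\ge0. \tag{2}$$

The gradient does not depend on $\mathbf z$; its $i$th component is called the *field* on neuron $i$. The constants $\alpha_k$ of Vidyasagar (1994) equal $m/\binom mk$, so the bracket in his equation (59) is $m$ times the bracket in (2). Polar forms commute with affine substitutions. Hence any neuron may be coded by $0$ (off) and $1$ (on) instead of $-1$ and $1$.

DEFINITION 1

The *history* at time $t$ is $(\mathbf x(t-1),\dots,\mathbf x(t-m+1))$. The function $E$ is *tie-free* if no field vanishes for any history. The *transient length* $\tau$ of a trajectory is the last time $t\ge1$ at which $\mathbf x(t)\ne\mathbf x(t-m)$, or zero if there is no such time.

Theorem 5 of Vidyasagar (1994) shows that $\tau$ is finite when $E$ is tie-free. Indeed, replacing $\mathbf x(t-m)$ by a different vector $\mathbf x(t)$ strictly increases the value of $\hat E$ on the last $m$ states. Since (2) is a map on a set of $2^{(m-1)n}$ histories, it follows that

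$$\tau<2^{(m-1)n}. \tag{3}$$

Any $E$ can be made tie-free, without changing the sign of any nonzero field, by a small generic perturbation of its linear coefficients. This is done below without further comment.

*Remark.* Ties do need attention. Take $E=-x_1x_2+x_3x_4x_5$, and let a neuron with zero field keep its previous state. Then $x_1$ and $x_2$ can both follow the sequence $1,1,-1,-1,\dots$, whose period does not divide three.

The first lemma shows that it is enough to find one slow trajectory.

**Lemma 1.** *Suppose a tie-free $E$ of degree $m$ has a trajectory of transient length $\tau$, and let $k\ge1$. Then there is a tie-free multilinear $E'$ of degree $m$, with additional neurons $g_1,\dots,g_k,r_1,\dots,r_{m-1}$, whose transient length is at least $\tau$ whenever some $g_j$ is on at time $-1$.*

*Proof.* Code the new neurons by $0$ and $1$, and put

$$E'=E+\sum_{j=1}^{m-1}r_1\cdots r_j\,\ell_j(\mathbf x)+\Gamma_1\Big(\sum_j r_j\Big)\Big(m\sum_j g_j-1\Big)-\Gamma_2\sum_j g_j .$$

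The linear forms $\ell_j$ are chosen first, then a large $\Gamma_1$, and then a much larger $\Gamma_2$. Every $g_j$ is off for $t\ge0$. Consequently every $r_j$ is on for $0\le t\le m-2$ and off afterwards.

At a time $t\ge m-1$, the history contains $c=\max(0,2m-2-t)$ states in which the $r_j$ are on. The term containing $\ell_j$ then contributes to the fields of the old neurons a fixed positive multiple of $c(c-1)\cdots(c-j+1)\nabla\ell_j$. For $c,j\in\{1,\dots,m-1\}$, these coefficients form a nonsingular triangular matrix. The $\ell_j$ can therefore be chosen to supply any desired fields at the times $m-1,\dots,2m-3$. Use them to force the initial history of the given trajectory. Thereafter $c=0$, and the old neurons evolve as under $E$. □

Next, consider variables divided into *layers* $0,\dots,m-1$. There are $N$ *cells* $y_0,\dots,y_{N-1}$, and cell $i$ has one variable $y_i^s\in\{-1,1\}$ in each layer $s$. There are also *auxiliary* variables, each with values in $\{0,1\}$ and each belonging to a single layer.

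DEFINITION 2

A function is *admissible* if it is a linear combination of terms

$$u_1\cdots u_k\,\operatorname{per}(y_i^s)_{i\in I,\,s\in C}. \tag{4}$$

Here $u_1,\dots,u_k$ are auxiliary variables from distinct layers outside $C$, $|I|=|C|$, and per denotes the permanent. Empty products and permanents equal one.

In particular, single variables are admissible, as is the product of an auxiliary variable with any variable of another layer. An admissible function $H$ is affine in each layer. Its *layered dynamics* are as follows: at step $t=0,1,\dots$, each variable of layer $t \bmod m$ takes its larger value if its field (the partial derivative of $H$) is positive, and its smaller value if the field is negative. We consider only trajectories along which these fields are nonzero. A configuration is *stable* if every variable has a nonzero field pointing to its present value.

**Lemma 2.** *Let $H$ be admissible, with $N$ cells and $k$ auxiliary variables. There is a tie-free multilinear $E$ of degree $m$, with $N+k+m$ neurons, under which (2) reproduces every such trajectory of $H$. The state $\mathbf x(t)$ encodes precisely the number $t \bmod m$ and the contents of that layer after step $t$.*

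*Proof.* Take a neuron $x_i$ for each cell, a neuron $u$ for each auxiliary variable, and clock neurons $\kappa_0,\dots,\kappa_{m-1}$ coded by $0$ and $1$. Represent a configuration by the states $\mathbf x^0,\dots,\mathbf x^{m-1}$, where $\mathbf x^s$ is defined as follows: $x_i=y_i^s$, the auxiliary neurons of layer $s$ have their given values, $\kappa_s$ is on, and all other neurons are off.

Replace each term (4) of $H$ by the monomial

$$m!\,u_1\cdots u_k\prod_{i\in I}x_i\prod_{s}\kappa_s,$$

where $s$ runs over the layers that the term does not use. This monomial has degree $m$, so its polar form is an $m\times m$ permanent. On the states just described, that permanent equals (4). To the resulting polynomial add

$$-\Gamma_1m!\sum_u\ \sum_{s\ne\operatorname{layer}(u)}u\prod_{j\ne s}\kappa_j+\Gamma_2\Big(2\,m!\,\kappa_0\cdots\kappa_{m-1}-m\sum_s\kappa_s\Big).$$

Now compute the fields in argument $s$, when the other arguments have the stated form. The second added term gives $\kappa_s$ the field $\Gamma_2$ and every other clock neuron the field $-\Gamma_2$. The first gives the field $-\Gamma_1$ to each auxiliary neuron outside layer $s$. Neither affects the $x_i$ or the auxiliary neurons of layer $s$, whose fields are therefore those of $H$. Choose $\Gamma_1$ large and then $\Gamma_2$ much larger. Since $\hat E$ is symmetric, the lemma follows by induction on $t$. □

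## 3. Networks that execute programs

In this section, we allow a layered network to be steered from outside, and then show that the steering can be built into the objective function if the work it requires is, on balance, negative.

Fix an admissible function $P$. An *operation* is a list of *pulses* $L_0,\dots,L_{m-1}$, where $L_s$ is a linear form in the variables of layer $s$. It is performed by updating the layers $s=0,\dots,m-1$ in turn, using the fields of $P+L_s$. A *test* is an affine function $\gamma$ that omits at least one layer; its outcome is the sign of $\gamma$. A *flowchart* is a finite directed graph whose vertices, called *boxes*, are operations with one outgoing arrow or tests with two.

DEFINITION 3

A *run* is a finite execution of a flowchart, starting from a stable configuration, in which no field or test value used is zero and every operation ends in a stable configuration. Boxes and arrows not used by the run are discarded. The *cost* of a test is zero. The cost of an operation is

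$$\sum_{s=0}^{m-1}\big[\max L_s(\text{after the operation})-\min L_s(\text{before the operation})\big], \tag{5}$$

the extrema being taken over all visits to its box.

**Lemma 3.** *Suppose a run makes $T\ge1$ visits to boxes, and every directed cycle of its flowchart has negative total cost. Then there is an admissible $H$, with at most $6m$ new auxiliary variables per box, that has a layered trajectory in which some variable changes at each of the steps $0,\dots,T$.*

*Proof.* Replace each box by a directed path of $3m$ new variables, called *nodes*. Number them $0,\dots,3m-1$, and put node $j$ in layer $j \bmod m$. To each node $q$ attach an affine function $U_q$ of the old variables outside its layer, as follows. Here $\eta>0$ is small.

In an operation, node $m-1+s$ has $U_q=L_s$. For a test $\gamma$ that omits layer $s$, scale $\gamma$ so that $|\gamma|\le1$ on all configurations, and let the path fork: nodes $m+s,\dots,3m-1$ are present in two copies, one for each outcome. The two copies of node $m+s$, called *test nodes*, have $U_q=\pm\eta\gamma$. All other nodes have $U_q=0$. For each arrow of the flowchart, join the corresponding last node to node $0$ of the next box.

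If $q$ carries a pulse, let $\alpha_q$ and $\alpha'_q$ be the corresponding minimum and maximum in (5). Otherwise let $\alpha_q=\alpha'_q=0$. Put $\theta_q=0$ for test nodes and $\theta_q=\eta-\alpha_q$ for the rest. For small $\eta$, the sum of $\alpha'_q-\alpha_q+2\eta$ around every directed cycle is negative. Shortest-path distances therefore provide numbers $\omega_q$ such that

$$\omega_{q'}\le\omega_q-(\alpha'_q-\alpha_q)-2\eta\quad\text{for every edge }q\to q'. \tag{6}$$

Add a large constant to all the $\omega_q$, and define the admissible function

$$H=P+\sum_{q\to q'}\omega_{q'}\,qq'+\sum_q q\,(U_q+\theta_q-\omega_q). \tag{7}$$

Let $q_{-m},q_{-m+1},\dots$ be the nodes met along the run. Start with exactly the nodes $q_{-m},\dots,q_{-1}$ on. It is claimed that step $t$ turns $q_t$ on, turns $q_{t-m}$ off, and changes no other node, while the old variables follow the run. We use induction on $t$.

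The only pulse that can act at step $t$ is $U_{q_{t-1}}$. Thus each operation is performed during the middle $m$ steps of its box, and at other times the old variables stay in a stable configuration. Test nodes alter their fields by $O(\eta)$, which changes no sign if $\eta$ is small.

Now let $q$ be a node of layer $t \bmod m$. The only predecessor of $q$ that can be on is $q_{t-1}$, and the only such successor is $q_{t-m+1}$. It cannot have both, since there is no directed cycle of length $m$. There are three cases.

(i) No predecessor or successor is on. The field of $q$ is negative, because $\omega_q$ is large.

(ii) A predecessor is on. The field is $U_q+\theta_q$. If $q$ is not a test node, then $q=q_t$ and the field is at least $\eta$. If $q$ is a test node, the field is positive for the correct outcome and negative for the other.

(iii) A successor is on. By (6), the field is at most $U_q+\theta_q-(\alpha'_q-\alpha_q)-2\eta$. If $q$ carries a pulse, it is the only predecessor of its successor. Hence $q=q_{t-m}$, the pulse has acted, and $U_q\le\alpha'_q$; so the field is at most $-\eta$. For any other node, $U_q+\theta_q\le\eta$, and the same bound holds.

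This proves the claim for $3mT-m\ge T+1$ steps. □

Auxiliary information will be kept in *latches*. A latch $u$ consists of copies $u^0,\dots,u^{m-1}$, one in each layer, together with a term

$$-\Gamma\sum_{s=1}^{m-1}(u^{s-1}+u^s-2u^{s-1}u^s) \tag{8}$$

in $P$. Let $P_0$ denote $P$ without the terms (8), and take $\Gamma$ larger than the magnitude of every field of $P_0$. Then a latch whose copies agree keeps its value unless it receives a pulse. The *load* on a copy is its field under $P_0$ at the moment it is updated.

**Lemma 4.** *Suppose a box is to switch $k$ specified latches in specified directions, and the load on each of their copies is the same at every visit. For any $\varepsilon>0$, this can be done by pulses on those copies which contribute $km\varepsilon-G$ to the cost. Here the* gain *$G$ is the sum, over the copies, of load times change.*

*Proof.* Suppose a copy $u^s$ is to change by $c=\pm1$. Its field $h$ under $P$, at the moment of its update, is the same at every visit. Include $(\varepsilon c-h)u^s$ in $L_s$. The total field is then $\varepsilon c$, so the copy changes, and it contributes $\varepsilon-hc$ to (5). The part of $\sum hc$ that comes from the terms (8) equals their total change, which is zero. The remainder is $G$. □

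If no other variable changes, the gain is simply the increase in $P_0$.

A *routine* is an acyclic flowchart with one entry and one or two exits. Its cost is the largest cost of a path through it. A *register* $X$ is an integer stored in binary in $O(\log N)$ latches, with an offset if negative values are needed. Its value as read from layer $s$ is an affine function $X^s$. A register is *stepped*, that is, increased or decreased by one, by a routine of $O(\log N)$ boxes: a chain of tests finds the length of the carry or borrow, and a single operation switches all the latches concerned.

A *controller* is a deterministic Turing machine with $O(1)$ states and symbols and $O(\log N)$ tape squares. It has $O(1)$ lists of routines, containing $O(\log N)$ boxes in all. In a special state associated with a list, it calls the routine indicated by its head position, and the exit taken determines its next state. Thus a controller can follow any fixed program that stores a bounded number of integers of $O(\log N)$ bits and calls routines by number.

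**Lemma 5.** *Suppose $T$ steps of a controller produce a run. Let $\delta>0$, and let $f=O(\log N)$ be a positive integer. Suppose that every routine costs at most $\delta$, that certain* paying *routines cost at most $-2^{f+2}\delta$, and that any $2^f$ consecutive steps include a call of a paying routine. Then the conclusion of lemma 3 holds with $O(\log N)$ new variables in all.*

*Proof.* Store the tape in $O(\log N)$ new latches, and use one further latch for each pair (state, head position). Add an $f$-bit register $F$, initially zero, and add $3\delta F^0$ to $P$.

Build a flowchart consisting of one loop with an acyclic body, which simulates one step of the controller. A chain of tests identifies the state and head position. Next, the scanned symbol is tested or the appropriate routine is executed. One operation then updates the latches of the controller. These carry no load, so by lemma 4 this operation can be given cost at most $\delta$.

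If a paying routine was called, each bit of $F$ is now tested and, if on, switched off. The total cost can be made at most $3\delta2^f$. Otherwise $F$ is increased by one, at a cost of at most $-5\delta/2$. By hypothesis, $F$ never overflows.

Every directed cycle goes once round the loop. Its cost is at most $\delta+\delta-5\delta/2$ in the second case, and at most $-2^{f+2}\delta+\delta+3\delta2^f$ in the first. Both are negative. There are $O(\log N)$ boxes, and lemma 3 applies. □

## 4. Storage and the number of limit cycles

In this section, each cell is made to hold $m-1$ bits. The function $\sum_i y_i^0\cdots y_i^{m-1}$ would achieve this, but it is a self-interaction and is not admissible. We reproduce its fields with an admissible function, by keeping a census of the cells in a few registers.

Call a word $w\in\{-1,1\}^m$ *even* if $w^0\cdots w^{m-1}=1$. There are $d=2^{m-1}$ even words, and they correspond one-to-one to the *digits*

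$$v(w)=\sum_{s=1}^{m-1}2^{s-1}(1-w^s)/2\in\{0,\dots,d-1\}. \tag{9}$$

Join two even words if they differ in exactly two consecutive positions $s,s+1$, where $0\le s\le m-2$. This graph is connected. Fix a spanning tree, rooted at $(1,\dots,1)$.

For a nonempty set $A$ of layers, write $w^A=\prod_{s\in A}w^s$ and $S_A=\sum_i y_i^A$. For a tree edge $e$ with parent $w$ and child $w'$, put $\rho_{A,e}=w'^A-w^A$. This vanishes unless $A$ contains exactly one of the two positions in which $w$ and $w'$ differ; in that case call the position $s(A,e)$.

Let $n_e$ be the number of cells whose word is $w'$ or a descendant of $w'$. If all cells hold even words, summing along the paths from the root gives

$$S_A=N+\sum_e\rho_{A,e}\,n_e. \tag{10}$$

Introduce a register $K_e$ for each tree edge, and define

$$\sigma_A=N+\sum_{e:\,\rho_{A,e}\ne0}\rho_{A,e}K_e^{s(A,e)},\qquad \Delta_A=S_A-\sigma_A. \tag{11}$$

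Note that $\Delta_A$ involves only the layers in $A$. With $\mu_k=(-1)^{k-1}(k-1)!$, let

$$R=\frac1{\mu_m}\sum_\pi\prod_{A\in\pi}\mu_{|A|}\Delta_A, \tag{12}$$

where $\pi$ runs over the partitions of $\{0,\dots,m-1\}$.

*Example.* For $m=3$,

$$R=\Delta_{012}-\tfrac12(\Delta_{01}\Delta_2+\Delta_{02}\Delta_1+\Delta_{12}\Delta_0)+\tfrac12\Delta_0\Delta_1\Delta_2 .$$

The self-interaction $y_i^0y_i^1y_i^2$ has coefficient $1-\tfrac32+\tfrac12=0$. Yet when all the $\Delta_A$ vanish, only the first term contributes to the fields.

**Lemma 6.** *The function $R$ is admissible. Suppose $\Delta_A=0$ for every nonempty $A$ not containing $s$. Then the field of $R$ on $y_i^s$ is $\prod_{r\ne s}y_i^r$, and its field on every auxiliary variable of layer $s$ is zero.*

*Proof.* For any set $C$ of layers, Möbius inversion on the lattice of partitions (Rota 1964) gives

$$\sum_{\pi\text{ partition of }C}\ \prod_{A\in\pi}\mu_{|A|}S_A=\sum_{\iota}\prod_{s\in C}y_{\iota(s)}^s=\sum_{|I|=|C|}\operatorname{per}(y_i^s)_{i\in I,\,s\in C}, \tag{13}$$

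where $\iota$ runs over the one-to-one maps from $C$ to the cells. Expand (12) by choosing $S_A$ or $-\sigma_A$ from each factor. Group the terms according to the blocks in which $-\sigma_A$ is chosen, and let $C$ be the union of the other blocks. Each group is (13) multiplied by affine functions of auxiliary variables from disjoint sets of layers outside $C$. Hence $R$ is admissible.

A partition with more than one block has a block not containing $s$. The corresponding factor is zero and does not involve layer $s$, so the partition contributes no field to that layer. The partition with one block contributes $\sum_i y_i^0\cdots y_i^{m-1}-N$ to $R$, and this has the stated fields. □

**Theorem 1.** *For each $m\ge2$ there is a constant $C$ such that, for all large $n$, some tie-free multilinear objective function of degree $m$ on $n$ neurons has at least $2^{(m-1)n}/n^C$ limit cycles of length exactly $m$ under modified updating. No such function has more than $2^{(m-1)n}/m$.*

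*Proof.* Take $R$ together with the terms (8) for the registers $K_e$. Fill the cells with arbitrary even words and set $K_e=n_e$. By (10), every $\Delta_A$ vanishes. By lemma 6, the field on $y_i^s$ is $y_i^s$, so the configuration is stable.

Lemma 2 turns these $d^N$ configurations into distinct limit cycles of a network with $N+O(\log N)$ neurons. The clock neurons make each length exactly $m$. Choose $N=n-O(\log n)$, and add isolated neurons with a linear term if necessary.

For the upper bound, each cycle of length $m$ contains $m$ histories, and different cycles share none. □

## 5. The length of the transient

It remains to lead a single trajectory through nearly as many configurations as the memory of section 4 can store. We give the network a small reward proportional to the number written in its cells, and let a controller count upwards.

The difficulty is that the reward acts on cell $i$ with a field of order $d^i$, while the controller has only $O(\log N)$ operations with which to offset these $N$ different fields. We therefore divide the cells into blocks of doubling size. Before a block is changed, its reward is transferred to a copy of it, kept temporarily in the lower cells.

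**The reward.** Write $V[p,p')=\sum_{p\le i<p'}d^{\,i-p}v(y_i)$. By (9), this is an affine function that omits layer $0$. For each $p\in\{1,2,4,\dots\}$ with $p<N$, put

$$l_p=\min(p,N-p),\qquad B_p=V[p,p+l_p),\qquad C_p=V[0,l_p).$$

Introduce latches $a_p,b_p,c_p$, and define

$$\Phi=V[1,N)+\sum_p\Big\{-a_p^0\,V[1,p)+(d^{p-1}-1)\,b_p^0+d^{p-1}c_p^0\,(C_p-B_p)\Big\}. \tag{14}$$

A cell is *free* if $\Phi$ exerts no field on it. Suppose that only latches with one index $p$ are on. If $a_p$ is on and $c_p$ is off, the cells $0,\dots,p-1$ are free. If $c_p$ is on, the cells $p,\dots,p+l_p-1$ are free.

**Addressing.** Let $\nu$ be the least even integer with $2^\nu\ge N$, and let $\operatorname{bit}_j(i)$, $1\le j\le\nu$, be the binary digits of $i$. Introduce registers $X$ and $Z$, whose ranges contain $[-N,N]$ and $[-4\nu N,4\nu N]$ respectively.

For each layer $s$, sign $\xi=\pm1$, index $j$ and bit $\beta$, introduce a latch $u=(s,\xi,j,\beta)$, called a *line acting on layer $s$*. Put

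$$M_u=\xi\sum_{i:\,\operatorname{bit}_j(i)=\beta}y_i^s+(-1)^jX^s,\qquad \Lambda=\sum_{u=(s,\xi,j,\beta)}u^{s+1}M_u-Z^0, \tag{15}$$

where $s+1$ is taken modulo $m$. The register $X$ will cancel the load on a line that is about to be switched, and $Z$ will make up for the cost of adjusting $X$.

The function $P$ consists of the terms (8) together with the admissible function

$$P_0=R+\frac{1-\varepsilon}{\nu}\,\Lambda+\lambda\Phi. \tag{16}$$

Fix $\lambda>0$ so small that the field of $\lambda\Phi$ on a cell variable never exceeds $1/(2\nu)$ in magnitude. The number $\varepsilon\in(0,1/(4\nu))$ is chosen last, and is also used in all applications of lemma 4 in this section.

A configuration is *at rest* if all cells hold even words, the copies of each latch agree, $K_e=n_e$ for all $e$, all lines are off, $|X|\le N$, and $Z=0$. Such a configuration is stable, by lemma 6.

**Lemma 7.** *There are routines, with $O(\log N)$ boxes in all, by which a controller that knows the address and digit of a free cell can give that cell any other digit. The procedure takes $N^{O(1)}$ steps, leads from rest to rest, and changes neither the other cells nor the latches $a_p,b_p,c_p$. When used in this way, each routine costs at most $C_N\varepsilon$, where $C_N$ does not depend on $\varepsilon$.*

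*Proof.* It is enough to move the word of the free cell $i_0$ along one tree edge $e$, in either direction. Let the present word be $w$, and let the positions to be changed be $s$ and $s+1$. The procedure has three stages.

(a) Switch on the lines $(s,-w^s,j,\operatorname{bit}_j(i_0))$ for $j=1,\dots,\nu$, and then the lines $(s+1,w^{s+1},j,\operatorname{bit}_j(i_0))$ for $j=1,\dots,\nu$.

(b) Step $K_e$ to the value that $n_e$ is about to take. To the operation that does this, add the pulse $-2\varepsilon w^s\sum_i y_i^s$.

(c) Switch the lines off in the reverse order.

*The cells during* (a) *and* (c). The field of $R$ on each cell variable has magnitude one and points to its present value. A variable of cell $i_0$ receives at most $1-\varepsilon$ from the lines and nothing from $\Phi$. Any other address differs from $i_0$ in some bit. A variable of any other cell therefore receives at most $1-1/\nu$ from the lines and at most $1/(2\nu)$ from $\lambda\Phi$. So all cells are stable, and those other than $i_0$ have a margin exceeding $2\varepsilon$.

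*Stage* (b). We check the hypothesis of lemma 6 at each of the $m$ updates. Only the copies $K_e^s$ and $K_e^{s+1}$ of $K_e$ occur in (11), so all the $\Delta_A$ vanish until layer $s$ is updated. At that update, $y_{i_0}^s$ has the field

$$w^s-(1-\varepsilon)w^s-2\varepsilon w^s=-\varepsilon w^s .$$

It changes sign, and no other cell changes.

If $A$ contains $s$ but not $s+1$, then $S_A$ and $\sigma_A$ have now changed by the same amount. If $s\notin A$, neither has changed. Hence $\Delta_A=0$ whenever $s+1\notin A$, and lemma 6 applies to layer $s+1$. The field on $y_{i_0}^{s+1}$ is

$$-w^{s+1}+(1-\varepsilon)w^{s+1}=-\varepsilon w^{s+1}.$$

This variable also changes sign, and again no other cell changes. All words are now even, and $K_e^s=K_e^{s+1}=n_e$. So all the $\Delta_A$ vanish for the remaining updates, and the final configuration is stable.

By lemma 6, the latches of $K_e$ have zero load throughout. By lemma 4 and (5), the operation costs at most $O(\varepsilon\log N)+4\varepsilon N$. It raises $M_u$ by $2$ for each of the $\nu$ active lines acting on layer $s$, and lowers it by $2$ for each of the other $\nu$. Thus it leaves $\Lambda$ unchanged.

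*Switching a line $u$.* The controller uses the tests $M_u\pm\frac12$, which involve only one layer, and steps $X$ towards the value at which $M_u=0$. That value lies in $[-N,N]$. When it is reached, the line has zero load and is switched at cost $m\varepsilon$. This requires $O(1)$ boxes per line, apart from the routines that step $X$.

*Stepping $X$.* The coefficient of $X^r$ in $\Lambda$ is the sum of $(-1)^j$ over the active lines acting on layer $r$. The lines are switched in order, and $\nu$ is even. Hence these coefficients are all zero, except that one of them may be $-1$. There are thus only $m+1$ possible patterns of loads on $X$, and the controller knows which one applies.

Use a separate routine for each pattern and direction, so that lemma 4 applies. If some coefficient is $-1$, let the routine also step $Z$ in the opposite direction. The gains along every path through the routine then add up to zero, and its cost is $O(\varepsilon\log N)$.

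Every routine preserves $\Lambda=0$. At most $2\nu$ lines are on, and each has $|M_u|\le2N$. Therefore $Z$ stays within its range, and returns to zero when all lines are off. There are $O(\log N)$ lines and $O(1)$ routines that step registers, which gives the stated number of boxes. Each of the $4\nu$ switchings steps $X$ at most $2N$ times, which gives the stated time. □

We can now prove the principal result.

**Theorem 2.** *For each $m\ge2$ there is a constant $C$ with the following property. For all large $n$, there is a tie-free multilinear objective function of degree $m$ on $n$ neurons such that, under modified updating,*

$$\tau\ge\frac{2^{(m-1)n}}{n^{C}} \tag{17}$$

*whenever at least one of the first $\lceil\log_2n\rceil$ components of $\mathbf x(-1)$ equals $1$.*

*Remark.* The condition excludes at most a fraction $1/n$ of all initial histories. It also excludes at most a fraction $1/n$ of the constant histories $\mathbf x(-1)=\dots=\mathbf x(-m+1)$. By (3), the bound (17) is best possible up to the factor $n^C$.

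*Proof.* Start at rest, with all digits zero and all the latches $a_p,b_p,c_p$ off. The controller repeats the following *pass* until $V[1,N)=d^{N-1}-1$. At the start of each pass, these latches are off and cell $0$ holds the digit zero. Digits are changed by lemma 7. Comparisons between integers are made by tests with a half-integer threshold.

1. Find the least $p$ with $B_p<d^{\,l_p}-1$. The cells $1,\dots,p-1$ are then known to hold the digit $d-1$, so $V[1,p)=d^{p-1}-1$.

2. Switch on $a_p$ and $b_p$ in one operation. By (14), the gain is zero. The cells below $p$ are now free; set them to zero.

3. For $i=l_p-1,\dots,0$, try the digits in cell $i$, and keep the largest for which $C_p\le B_p$. This copies cell $p+i$ into cell $i$, and the controller learns each digit as it is copied. It remembers the least $i$ whose digit is below $d-1$, together with that digit.

4. Switch on $c_p$. Since $C_p=B_p$, the gain is zero. The cells $p,\dots,p+l_p-1$ are now free. Add one to $B_p$; the digits that must change are known from step 3.

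5. Switch off $b_p$ and $c_p$ in one operation. Since $C_p-B_p=-1$, the gain is $\lambda d^{p-1}-\lambda(d^{p-1}-1)=\lambda$. The cells below $p$ are free again.

6. Find the address and digit of the lowest nonzero cell. If its address is below $p$, set it to zero and repeat this step. A nonzero cell always exists, since $B_p\ge1$.

7. Switch off $a_p$. Since $V[1,p)=0$, the gain is zero.

Step 6 needs only $O(\log N)$ tests. Put $z_i^s=(1-y_i^s)/2$ and $|z_i|=\sum_{s=1}^{m-1}z_i^s$. Suppose that $\phi_i$ is an integer-valued function of cell $i$, of magnitude at most $m$, that vanishes exactly when the digit is zero. Then $\sum_i(2m)^{-i}\phi_i$ has the sign of $\phi_i$ at the lowest nonzero cell, because $m/(2m-1)<1$. The choices

$$\phi_i=(-1)^{\operatorname{bit}_j(i)}|z_i|\quad(1\le j\le\nu),\qquad \phi_i=mz_i^s-|z_i|\quad(1\le s\le m-1)$$

reveal its address and its digit, respectively. All these tests are affine and omit layer $0$.

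Each pass increases $V[1,N)$ by exactly one, so there are $d^{N-1}-1$ passes. The controller stores only a bounded number of integers of $O(\log N)$ bits. Besides the tests just described and the routines of lemma 7, it needs $O(1)$ boxes for each $p$. For a given $p$, the loads in steps 2, 4, 5 and 7 are the same at every visit, so lemma 4 applies to those operations.

Declare the operations of step 5 to be the paying routines. A pass takes $N^{O(1)}$ steps of the controller, independently of $\varepsilon$. Hence, for some $f=O(\log N)$, any $2^f$ consecutive steps include a paying call. Put $\delta=\lambda/2^{f+3}$. For sufficiently small $\varepsilon$, every routine costs at most $\delta$, and each paying routine costs

$$2m\varepsilon-\lambda\le-\lambda/2=-2^{f+2}\delta .$$

Lemmas 5 and 2 now yield a tie-free multilinear objective function of degree $m$, on $N+O(\log N)$ neurons, with a transient of length at least

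$$d^{N-1}-1=2^{(m-1)(N-1)}-1 .$$

Apply lemma 1 with $k=\lceil\log_2n\rceil$, and list the neurons $g_j$ first. Choose $N=n-O(\log n)$ so that the total number of neurons is at most $n$, and add isolated neurons if necessary. This gives (17). □

## 6. Conclusions

For tie-free objective functions of any fixed degree $m$, we have determined both the longest transient and the largest number of limit cycles of the modified updating rule, up to polynomial factors. Both are of the order of $2^{(m-1)n}$, the number of histories. Thus the Lyapunov function that limits the period to $m$ improves the trivial bound on the convergence time by at most a polynomial factor. For $m\ge3$, the delays that make the limit cycles short can also make the transient exponentially longer than any transient of the unmodified gradient rule.

These are worst-case statements about the objective function, and large coefficients are essential to the transient bound. Suppose a tie-free $E$ has integer coefficients whose magnitudes add up to $D$. Then $m!\,\hat E$ is an integer and $|\hat E|\le D$. Until the limit cycle is reached, $\hat E$ increases at least once in every $m$ steps, so $\tau=O(D)$.

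No attempt has been made to optimize the constant $C$ in theorem 2. We do not know whether the polynomial factor can be replaced by a constant.
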